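# The Oracle Complexity of Groupwise Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

An online predictor has low groupwise regret if, on each of many overlapping groups, it does nearly as well as the best model for that group. Acharya et al. (2023) showed that in every online learning problem this goal reduces to ordinary external regret, using one copy of an external-regret learner per group. We determine which families of groups, however large, admit a reduction with polynomially many calls to the learner. The answer depends on two quantities. One is the Littlestone dimension of the family. The other comes from communication complexity: it is the weight needed to approximate the membership matrix by a nonnegative combination of rectangles, under the worst product distribution. Our upper bound holds for adversarial sequences. The lower bound in terms of rectangles holds even for i.i.d. data and with an exact risk minimization oracle.

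For the $3^k$ intersections of $k$ binary attributes, average regret $\varepsilon$ costs $\exp(\Theta(\sqrt{k\log(1/\varepsilon)}))$ calls. An explicit algorithm achieves this in running time, up to a factor $\sqrt{\log k}$ in the exponent. For unstructured groups, any reduction that converges as quickly as that of Acharya et al. needs a nearly linear number of calls.

## 1 Introduction

Suppose a hospital uses an online learning algorithm to propose a treatment plan for each arriving patient. It also records $k$ yes/no attributes, such as whether the patient smokes or is over fifty. The hospital would like to promise every group of patients that its plans are about as good as those of the best model for that group alone. This is the groupwise regret guarantee of Blum and Lykouris (2020). Acharya et al. (2023) showed that the hospital can keep the learner it already has, by running one copy per group and combining their proposals. Their reduction treats the learner as a black box and applies to every online learning problem. It is efficient when there are polynomially many groups.

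However, a promise to smokers and a promise to older patients do not imply a promise to older smokers, and there are $3^k$ such intersections. Existing algorithms for families this large use a stronger oracle that searches over groups and models together. A learner for the models does not supply such an oracle. This raises a basic question: *for which families of groups is a learner for the models enough?*

Our main result answers this question. Consider the 0/1 matrix whose rows are individuals, whose columns are groups, and whose entries record membership. Its *rectangle weight* $\rho_\varepsilon(G)$ is the least total weight of a nonnegative combination of rectangles that approximates it to average error $\varepsilon$. The average is over a row and a column drawn independently, from the worst pair of distributions.

**Theorem 1 (Informal).** *Groupwise regret over a family $G$ reduces to external regret with polynomially many oracle calls, for all online learning problems, if and only if the Littlestone dimension and the rectangle weight of $G$ are polynomially bounded.*

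The characterization is quantitative, so it also settles cases where the cost is superpolynomial.

**Theorem 2 (Informal).** *Average regret $\varepsilon$ on all intersections of $k$ binary attributes costs $\exp(\Theta(\sqrt{k\log(1/\varepsilon)}))$ oracle calls. It can be achieved in time $\exp(O(\sqrt{k\log k\log(1/\varepsilon)}))$.*

An adversary can correlate the sequence of individuals with the group it intends to harm, so one would not expect independent rows and columns to be the only case that matters. The distinction is large. Membership in an intersection is the set disjointness problem, which needs $\Theta(k)$ bits of communication in general and $\Theta(\sqrt k)$ bits on independent inputs. Our algorithm overcomes the correlation by keeping a distribution over groups and shifting it toward the groups that have been approximated badly.

Three points delimit these results.

- We bound each group's regret by $\varepsilon T$, where $T$ is the horizon. Acharya et al. obtain a sharper bound, proportional to the square root of the group's size. Section 5.1 shows that for intersections even a $\sqrt T$ rate has exponential cost.
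- Theorem 1 counts oracle calls. For a general family, the remaining computation may be expensive.
- The lower bounds concern reductions that work for every learning problem. A particular problem may be easier.

### 1.1 Related Work

Blum and Lykouris (2020) obtain groupwise regret from the time selection framework of Blum and Mansour (2007), enumerating both groups and models. Acharya et al. (2023) remove the enumeration of models. Theirs is the closest work to ours, and their algorithm is our subroutine. Covering many subsequences by a few auxiliary ones is familiar for time intervals (Daniely et al., 2015), where a fixed exact decomposition suffices. Our decompositions are approximate and change over time.

Exponentially large families of groups go back to Kearns et al. (2018) and Hébert-Johnson et al. (2018). Deng et al. (2024) handle them online, for i.i.d., smoothed or transductive data, using an oracle for group–model pairs. Okoroafor (2026) also optimizes over pairs, with independent inputs. The multicalibration reductions of Garg et al. (2024) and Farina and Perdomo (2026) need a learner for the whole class of tests, which here involves both groups and models. To our knowledge, no earlier reduction to a learner for the models handles all intersections, in every learning problem, at cost $2^{o(k)}$.

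Hazan and Koren (2016) and Attias et al. (2026) prove lower bounds for obtaining external regret from an offline oracle. Collina et al. (2026) prove one for a class of reductions from multicalibration to calibration. We give a lower bound for every family of groups.

Rectangle weight is a product-distribution form of the smooth rectangle bound of Jain and Klauck (2010). Communication under product distributions has previously been connected to VC dimension (Kremer et al., 1999), statistical queries (Sherstov, 2008) and data structures (Andoni et al., 2025). The square-root behavior of disjointness is due to Babai et al. (1986), with refinements by Bottesch et al. (2015) and Hunter et al. (2026). Our algorithm for intersections uses the pruning idea from this line of work. Diakonikolas et al. (2025) use the same idea to learn intersections agnostically in time $2^{\tilde O(k^{1/3})}$. By Theorem 2, serving these groups with a black-box learner is therefore superpolynomially harder than learning them.

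## 2 Model

Let $X$ be a finite set of attribute vectors and let $G\subseteq\{0,1\}^X$ be a family of groups. We assume that $G$ contains the whole population. None of our bounds depends on $|X|$.

An *online learning problem* has contexts $(x,u)$, where $x\in X$ and $u$ holds any further features. It also has an action set $\mathcal A$, an outcome set $\mathcal Y$, a loss $\ell:\mathcal A\times\mathcal Y\to[0,1]$, and a class $H$ of policies from contexts to actions. An adversary fixes a sequence of contexts and outcomes in advance. In each round $t=1,\dots,T$:

1. The context $(x_t,u_t)$ is revealed.
2. The algorithm chooses an action $p_t\in\mathcal A$, possibly at random.
3. The outcome $y_t$ is revealed, and the algorithm incurs $\ell(p_t,y_t)$.

The regret of group $g$ is
$$\mathrm{Reg}(g)=\mathbb E\Big[\sum_t g(x_t)\,\ell(p_t,y_t)\Big]-\inf_{h\in H}\sum_t g(x_t)\,\ell(h(x_t,u_t),y_t).$$

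**External regret.** For $\lambda\ge1$, a *$\lambda$-learner* is an online algorithm whose expected regret against $H$ is at most $\sqrt{\lambda n}$ on every sequence of every length $n$. For finite $H$, Hedge with a decreasing learning rate is an $O(\ln(2|H|))$-learner.

**Reductions.** A reduction knows $G$, $\lambda$, and everything about the problem except $H$. It can run any number of copies of a $\lambda$-learner. A *call* either feeds one context–outcome pair to a copy, or asks a copy for its action on one context. These may be real, repeated or invented examples.

An *$(\varepsilon,\lambda)$-reduction* with horizon $T$ guarantees $\mathrm{Reg}(g)\le\varepsilon T$ for every problem, $\lambda$-learner, sequence and $g\in G$. Longer horizons can be handled by restarting it. Its *cost* is the larger of $T$ and its maximum total number of calls. We write $Q_G(\varepsilon,\lambda)$ for the least possible cost.

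**Littlestone dimension.** $\mathrm{Ldim}(G)$ is the largest depth of a complete binary tree, with nodes labeled by points of $X$, in which every root-to-leaf path is realized by some $g\in G$. It is at most $\log_2|G|$.

**Rectangle weight.** A rectangle is a set $A\times B$ with $A\subseteq X$ and $B\subseteq G$. A *combination* is a function
$$W(x,g)=\sum_{A,B}w_{A,B}\,\mathbf 1[x\in A]\,\mathbf 1[g\in B],\qquad w_{A,B}\ge0,$$
and its weight is $\sum_{A,B} w_{A,B}$. We define $\rho_\varepsilon(G)$ as the least $\rho\ge1$ with the following property. For all distributions $D$ on $X$ and $\mu$ on $G$, some combination of weight at most $\rho$ satisfies
$$\mathbb E_{x\sim D,\;g\sim\mu}\,|g(x)-W(x,g)|\le\varepsilon .$$

## 3 Groupwise Regret Minimization via Rectangles

We use the following weak form of the theorem of Acharya et al.

**Fact 1 (Acharya et al., 2023, Theorem 2).** *Consider $L$ rounds and $m$ subsequences, with membership revealed at the start of each round. There is an algorithm using $O(m)$ calls and $\mathrm{poly}(m)$ additional operations per round whose regret on each subsequence is at most $\alpha(m,L):=\sqrt{\lambda L}+C_0\sqrt{L\ln(2m)}$, where $C_0$ is an absolute constant.*

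Regret against a fixed policy is linear in the indicator of the subsequence. So if $g$ is close to a nonnegative combination of sets $A_1,\dots,A_m$, then low regret on those sets gives low regret on $g$. The coefficients must be nonnegative because Fact 1 bounds regret only from above.

The sets must be chosen before the individuals arrive. The first step is to do this for a typical group.

**Lemma 1.** *Let $\rho=\rho_\varepsilon(G)$. For every distribution $\mu$ on $G$ there is a distribution $\pi_\mu$ on rectangles such that, for every $x\in X$,*
$$\mathbb E_{g\sim\mu}\Big|g(x)-\rho\Pr_{A\times B\sim\pi_\mu}[x\in A,\ g\in B]\Big|\le\varepsilon .$$

To pass from a typical group to every group, we divide time into blocks. In each block we choose $\mu$ by a no-regret rule that is rewarded for finding badly approximated groups. Hedge over $G$ would do. Lemma 2 in Appendix B supplies a rule whose guarantee depends on $\mathrm{Ldim}(G)$ in place of $\ln|G|$.

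> **Algorithm 1.** *Parameters:* $\rho=\rho_\varepsilon(G)$, an integer $m$, and $N$ blocks of $L$ rounds each.
>
> For each block $b=1,\dots,N$:
>
> 1. **Decomposition step.** Obtain $\mu_b$ by applying the rule of Lemma 2 to $e_1,\dots,e_{b-1}$. Draw $m$ independent rectangles $A_j\times B_j$ from $\pi_{\mu_b}$.
> 2. **Prediction step.** Throughout the block, follow a fresh instance of the algorithm of Fact 1 on the subsequences $\{t:x_t\in A_j\}$.
> 3. **Update step.** Record each group's approximation error:
> $$e_b(g)=\min_{a\ge0,\ \sum_j a_j\le\rho}\ \frac1L\sum_{t\in\text{block }b}\Big|g(x_t)-\sum_j a_j\mathbf 1[x_t\in A_j]\Big|.\tag{1}$$

**Theorem 3.** *For every $G$, $\varepsilon\in(0,1)$ and $\lambda\ge 1$, Algorithm 1 with suitable parameters gives*
$$Q_G(4\varepsilon,\lambda)=\tilde O\big((\mathrm{Ldim}(G)+1)\,\lambda\,\rho_\varepsilon(G)^4/\varepsilon^6\big),$$
*where $\tilde O$ hides logarithms of the displayed quantities.*

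Lemma 1 and Theorem 3 are proved in Appendix B.

**Comparison with Acharya et al.** Their algorithm corresponds to the exact decomposition with one rectangle $g^{-1}(1)\times\{g\}$ per group, which shows that $\rho_\varepsilon(G)\le|G|$. Our savings come from rectangles that many groups share.

## 4 A Matching Lower Bound

Our lower bound also allows an *ERM oracle*. This oracle takes examples with nonnegative weights and returns a policy in $H$ of least weighted loss. A query costs one call per example, and evaluating the returned policy is free.

**Theorem 4.** *There is an absolute constant $C$ with the following property. Let $\varepsilon<1/50$. Suppose an $(\varepsilon,\lambda)$-reduction for $G$ has horizon $T$ and cost at most $Q$, where $\lambda\ge C\varepsilon^{-2}\ln^3(Q/\varepsilon)$. Then*
$$T>\mathrm{Ldim}(G)\qquad\text{and}\qquad QT\ge\tfrac14\varepsilon^2\rho_{50\varepsilon}(G).$$
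*The second bound holds even if the reduction also has an ERM oracle and only needs to succeed in expectation over i.i.d. examples.*

The proof is in Appendix C. The hard problem is classification with abstention, with labels of $O(\log(Q/\varepsilon))$ bits. A secret policy is useful on a hidden group. Duality lets us arrange that, on any dataset the reduction is likely to assemble, this policy does no better than memorizing a few examples. The oracles then never have to reveal it.

Theorems 3 and 4 together give the characterization.

**Theorem 5.** *Let $(G_n)$ be a sequence of families. Then $Q_{G_n}(\varepsilon,\lambda)\le\mathrm{poly}(n,\lambda,1/\varepsilon)$ if and only if $\mathrm{Ldim}(G_n)\le\mathrm{poly}(n)$ and $\rho_\varepsilon(G_n)\le\mathrm{poly}(n,1/\varepsilon)$.*

*Proof.* Sufficiency is Theorem 3. For necessity, take $\lambda=C'(n/\varepsilon)^3$. Since $Q$ is polynomial in $n,\lambda,1/\varepsilon$, a large enough constant $C'$ ensures $\lambda\ge C\varepsilon^{-2}\ln^3(Q/\varepsilon)$. Theorem 4 gives $\mathrm{Ldim}(G_n)<Q$ and $\rho_{50\varepsilon}(G_n)\le4Q^2/\varepsilon^2$. ∎

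## 5 Applications of the Characterization

### 5.1 All Intersections of $k$ Attributes

Let $X=\{0,1\}^k$, and let $G_k$ consist of the $3^k$ groups obtained by fixing the values of some attributes.

**Theorem 6.** *There are absolute constants $c,C'>0$ such that the following hold whenever $e^{-ck}\le\varepsilon\le c$.*

1. *$\rho_\varepsilon(G_k)=\exp(\Theta(\sqrt{k\ln(1/\varepsilon)}))$.*
2. *$Q_{G_k}(\varepsilon,\lambda)\le\tilde O(\lambda)\exp(O(\sqrt{k\ln(1/\varepsilon)}))$. If $\lambda\ge C'k^3/\varepsilon^2$, then also $Q_{G_k}(\varepsilon,\lambda)\ge\exp(\Omega(\sqrt{k\ln(1/\varepsilon)}))$.*
3. *There is an explicit $(\varepsilon,\lambda)$-reduction with total running time $\lambda\exp(O(\sqrt{k\ln k\ln(1/\varepsilon)}))$, counting each call as one step.*

The proof is in Appendix D. Part 1 is the rectangle-weight version of the known bounds for disjointness, and we prove it for completeness.

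Part 2 explains why we do not aim for $\sqrt T$ regret. Suppose a reduction makes $q\ge1$ calls per round and has regret $B\sqrt{\lambda T}$ on $G_k$ for all $\lambda$ and $T$, with $B\ge1$. It reaches average regret $\varepsilon$ at cost $O(qB^2\lambda/\varepsilon^2)$. Taking $\varepsilon=e^{-c'k}$ for a small constant $c'$, and $\lambda=C'k^3/\varepsilon^2$, gives $qB^2\ge2^{\Omega(k)}$.

### 5.2 Priority Lists of Group Models

In one experiment of Acharya et al., the groups have a hidden order, and each label comes from the model of the individual's first group. This suggests a natural benchmark. Given $K$ overlapping groups, a *priority list* consists of an ordering of the groups, a policy from $H$ for each group, and a default policy from $H$. It serves each individual with the policy of the first group containing them, or with the default if there is none. This extends the ordering benchmark of Kleinberg et al. (2010) from fixed experts to model classes.

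**Corollary 1.** *Fix a sufficiently small constant $\varepsilon$. Average regret $\varepsilon$ against the best priority list can be achieved in time $\lambda\exp(O(\sqrt K\ln K))$. For $\lambda\ge C'K^3/\varepsilon^2$, every reduction achieving it for all problems has cost $\exp(\Omega(\sqrt K))$.*

*Proof.* Use the $K$ membership bits as attributes. A priority list partitions the population into at most $K+1$ intersections and uses one policy on each. For the upper bound, apply Theorem 6(3) with accuracy $\varepsilon/(K+1)$. The lower bound is proved at the end of Appendix D.2. ∎

### 5.3 Geometric and Low-Communication Groups

**Corollary 2.** *$Q_G(4\varepsilon,\lambda)$ is polynomial in $\mathrm{Ldim}(G)$, $\lambda$, $1/\varepsilon$ and $P$ in each of these cases:*

1. *Under every product distribution, a party holding $x$ and a party holding $g$ can compute $g(x)$ with error at most $\varepsilon$ using $\log_2P$ bits of communication.*
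2. *$G$ has VC dimension $v$, and $P=e(v+1)(2e/\varepsilon)^v$.*

*Proof.* By Theorem 3, it suffices to show $\rho_\varepsilon(G)\le P$. In the first case, fix the protocol's randomness and give weight one to the rectangle of each accepting transcript. In the second, $G$ has an $\varepsilon$-cover of size at most $P$ in $L_1(D)$ (Haussler, 1995). For each cover element $g'$, give weight one to the rectangle whose rows are the members of $g'$ and whose columns are the groups assigned to $g'$. ∎

For example, consider all boxes or all halfspaces over a constant number of $b$-bit attributes, such as age and body mass index. There are $2^{\Theta(b)}$ such groups, and the cost is $\tilde O(b\lambda)\,\mathrm{poly}(1/\varepsilon)$.

### 5.4 Unstructured Groups

Let $G$ consist of the whole population and the $K$ coordinate functions on $\{0,1\}^K$. Acharya et al. reach constant average regret in $O(\lambda+\log K)$ rounds, with $O(K)$ calls per round.

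**Corollary 3.** *Let $\varepsilon=1/400$, and let $\lambda$ be a sufficiently large constant times $\ln^3K$. Every $(\varepsilon,\lambda)$-reduction for $G$ with horizon $T$ and cost $Q$ has $QT=\Omega(K)$. In particular, a horizon of $\mathrm{polylog}\,K$ requires $K/\mathrm{polylog}\,K$ calls.*

*Proof.* Let $D$ be uniform, and let $\mu$ be uniform on the coordinate functions. Set $R(x,g)=1/2$ if $g(x)=1$ and $R(x,g)=-1$ otherwise. We have $\mathbb E_x e^{R(x,g)/2}\le1$, and $\max(z,0)\le e^{z/2}$ for all $z$. Since the coordinates are independent, every rectangle satisfies
$$\mathbb E[R\,\mathbf 1_{A\times B}]\le\frac1K\,\mathbb E_x\exp\Big(\frac12\sum_{g\in B\cap\operatorname{supp}\mu}R(x,g)\Big)\le\frac1K .$$
A combination $W$ with error at most $1/8$ has $\mathbb E[RW]\ge\mathbb E[R\,g(x)]-1/8=1/8$. Hence $\rho_{1/8}(G)\ge K/8$. If $Q\le K$, apply Theorem 4. Otherwise there is nothing to prove. ∎

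## A Organization

Appendix B proves the upper bound, and Appendix C proves the lower bound. Appendix D treats intersections. Auxiliary notation is local to each appendix.

## B Proof of Theorem 3

Write $\rho=\rho_\varepsilon(G)$, $d=\mathrm{Ldim}(G)$ and $T=NL$.

*Proof of Lemma 1.* Consider
$$f(\pi,D)=\mathbb E_{x\sim D,\;g\sim\mu}\big|g(x)-\rho\Pr_\pi[x\in A,\ g\in B]\big|.$$
This function is continuous, convex in $\pi$ and linear in $D$, and both variables range over finite simplices. For each $D$, some $\pi$ has $f(\pi,D)\le\varepsilon$: take the combination in the definition of $\rho$, divide its coefficients by $\rho$, and put the remaining mass on the empty rectangle. By the minimax theorem, one $\pi$ works for all $D$, including point masses. ∎

**Lemma 2.** *There is a rule that chooses $\mu_b$ from $e_1,\dots,e_{b-1}$ such that, for every sequence of functions of the form (1),*
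$$\max_{g\in G}\sum_{b=1}^Ne_b(g)\le\sum_{b=1}^N\mathbb E_{g\sim\mu_b}e_b(g)+\sqrt{8Nd\ln(T+1)}.$$

*Proof.* We use two published results.

- (Rakhlin et al., 2015.) For a finite set of functions from $G$ to $[0,1]$, some rule has regret, in the sense above, at most $2\sup\mathbb E_\sigma\max_g\sum_b\sigma_be_b(g)$. Here the $\sigma_b$ are independent uniform signs, and the supremum is over all ways of choosing $e_b$ from the set as a function of $\sigma_1,\dots,\sigma_{b-1}$.
- (Ben-David et al., 2009.) There are at most $(T+1)^d$ deterministic experts, each labeling $x_t$ as a function of $x_1,\dots,x_t$, such that on every sequence of length $T$ every $g\in G$ agrees with some expert throughout.

There are finitely many functions of the form (1). They take values in $[0,1]$ because $a=0$ is feasible. Each is specified by a block of attributes and $m$ sets, and depends on $g$ only through its labels on that block. We can therefore also evaluate it on an expert's labels.

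Fix a choice in the supremum. For each expert $v$, the value $e_b(v)$ is determined by $\sigma_1,\dots,\sigma_{b-1}$. So $\sum_b\sigma_be_b(v)$ is a martingale with increments bounded by one. The maximum over groups is at most the maximum over experts. By the sub-Gaussian maximal inequality, the latter has expectation at most $\sqrt{2Nd\ln(T+1)}$. ∎

*Proof of Theorem 3.* Set $m=\lceil\rho^2/\varepsilon^2\rceil$. Let $L$ be the least positive integer with $\rho\,\alpha(m,L)\le\varepsilon L$. Let $N$ be the least positive integer with $8d\ln(NL+1)\le\varepsilon^2N$. Then $L=\tilde O(\lambda\rho^2/\varepsilon^2)$ and $N=\tilde O((d+1)/\varepsilon^2)$. The cost is $O(mNL)$, as claimed.

**Approximation error.** Condition on the draws before block $b$. The coefficients $a_j=(\rho/m)\mathbf 1[g\in B_j]$ are feasible in (1). For fixed $x$ and $g$, the sum $\sum_ja_j\mathbf 1[x\in A_j]$ has mean $\rho\Pr_{\pi_{\mu_b}}[x\in A,\ g\in B]$ and standard deviation at most $\rho/\sqrt m\le\varepsilon$. By Lemma 1, the expectation of $\mathbb E_{g\sim\mu_b}e_b(g)$ is at most $2\varepsilon$. Lemma 2 now gives
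$$\mathbb E\sum_be_b(g)\le3\varepsilon N\qquad\text{for every }g\in G.\tag{2}$$

**Regret.** Condition on all the sampled rectangles. They do not depend on the randomness of the prediction steps, so Fact 1 applies in each block. Fix $g\in G$ and $h\in H$, and put
$$z_t=\ell(p_t,y_t)-\ell(h(x_t,u_t),y_t)\in[-1,1].$$
If $a$ attains the minimum in (1), then
$$\mathbb E\sum_{t\in\text{block }b}g(x_t)z_t\le\sum_ja_j\,\mathbb E\sum_{t\in\text{block }b}\mathbf 1[x_t\in A_j]z_t+Le_b(g)\le\rho\,\alpha(m,L)+Le_b(g).$$
Summing over blocks and using (2) gives $\mathrm{Reg}(g)\le\varepsilon T+3\varepsilon T$. ∎

## C Proof of Theorem 4

### C.1 The Littlestone Bound

Suppose $T\le\mathrm{Ldim}(G)$. Take binary classification with zero-one loss, and let $H$ consist of the two constant policies. Draw independent labels with $\Pr[y_t=1]=1/3$. Choose the $x_t$ by following these labels down a shattered tree.

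Let $P$ be the expected number of rounds in which the reduction predicts 1. Its expected regret on the whole population against the constant 0 is $P/3$. On each sequence, some group satisfies $g(x_t)=y_t$ for all $t$. The expected regret on that group against the constant 1 is $(T-P)/3$. Both quantities must be at most $\varepsilon T$, which is impossible for $\varepsilon<1/6$.

### C.2 A Hard Distribution

Suppose for contradiction that $\rho_{50\varepsilon}(G)>\Lambda:=4QT/\varepsilon^2$. Then there are $D$ and $\mu$ under which every combination of weight at most $\Lambda$ has error greater than $50\varepsilon$. These combinations form a compact convex set. By the minimax theorem, there is a function $R:X\times G\to[-1,1]$ such that
$$\mathbb E_{D\times\mu}\big[R(x,g)\,(g(x)-W(x,g))\big]>50\varepsilon$$
for all of them. Taking $W=0$ and $W=\Lambda\mathbf 1_{A\times B}$ gives
$$\mathbb E[R(x,g)\,g(x)]\ge50\varepsilon,\qquad\mathbb E[R\,\mathbf 1_{A\times B}]\le1/\Lambda\quad\text{for every rectangle.}\tag{3}$$

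Set
$$\eta=12\varepsilon,\qquad\beta=\varepsilon/Q,\qquad n=\lceil32\eta^{-2}\ln(24T)\rceil,\qquad r=\lceil n\ln(1/\beta)+\ln(3/\varepsilon)\rceil .$$
Draw a hidden group $g\sim\mu$ and, independently, $\mathbf x=(x_1,\dots,x_T)\sim D^T$. Given these, draw independent signs $s_t\in\{-1,1\}$ with means $R(x_t,g)/2-\eta$. By (3),
$$\mathbb E[g(x_t)s_t]\ge25\varepsilon-\eta=13\varepsilon.\tag{4}$$

For $w\in\mathbb R_{\ge0}^T$, let $\mathrm{top}(w)$ be the largest sum of at most $r$ of its entries. The next lemma says that even someone who sees all of $\mathbf x$ is unlikely to find a weighting on which the signs beat this sum.

**Lemma 3.** *With probability at least $1-\varepsilon$ over $\mathbf x$, every $w\in\mathbb R_{\ge0}^T$ satisfies*
$$\Pr\Big[\sum_tw_ts_t>\mathrm{top}(w)\ \Big|\ \mathbf x\Big]<\beta .$$

*Proof.* We approximate a conditional mean by the average of a small sample, as in the margin analysis of Schapire et al. (1998).

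**An unlikely event.** Given $\mathbf x$, draw $n$ independent copies $(g^i,s^i)$ of $(g,s)$. Call round $t$ *high* if $\frac1n\sum_is^i_t>-\eta/2$. Conditional only on $g^1,\dots,g^n$, the rounds are independent and each is high with the same probability $q=q(g^1,\dots,g^n)$. Note that $q$ averages over a fresh attribute drawn from $D$, so it does not depend on $\mathbf x$.

Let $E$ be the event that $q\le1/(3T)$ and at least $r$ rounds are high. Then $\Pr[E]\le\binom Tr(3T)^{-r}\le e^{-r}$. By Markov's inequality, with probability at least $1-\varepsilon$ over $\mathbf x$,
$$\Pr[E\mid\mathbf x]\le e^{-r}/\varepsilon\le\beta^n/3.\tag{5}$$
Fix such an $\mathbf x$.

**Claim.** If $F$ is an event about $(g,s)$ with $\Pr[F\mid\mathbf x]\ge\beta$, then fewer than $r$ rounds have $\mathbb E[s_t\mid F,\mathbf x]>0$.

Suppose instead that $r$ rounds do, and condition all $n$ copies on $F$. By Hoeffding's inequality, these rounds are all high except with probability at most $Te^{-n\eta^2/8}\le1/4$.

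Under this conditioning the $g^i$ are independent, with a common law $\nu$ satisfying $\nu\le\mu/\beta$. Put $R_\nu(x)=\mathbb E_{g\sim\nu}R(x,g)$. The function $\beta\nu/\mu$ takes values in $[0,1]$, so it is an average of indicators of subsets of $G$. Applying (3) with $A=\{x:R_\nu(x)>0\}$ gives
$$\mathbb E_{x\sim D}\max(R_\nu(x),0)\le\frac1{\beta\Lambda},\qquad\text{so}\qquad\Pr_{x\sim D}[R_\nu(x)>\eta/2]\le\frac2{\eta\beta\Lambda}=\frac1{24T}.$$

Now consider a fresh attribute $x$ with $R_\nu(x)\le\eta/2$. Averaging also over the $g^i$, its $n$ fresh signs are independent with mean at most $-3\eta/4$. Their average exceeds $-\eta/2$ with probability at most $e^{-n\eta^2/32}\le1/(24T)$. Hence $\mathbb E_{\nu^n}[q]\le1/(12T)$, and $q\le1/(3T)$ except with probability at most $1/4$.

So $E$ has probability at least $1/2$ when all copies lie in $F$. This gives $\Pr[E\mid\mathbf x]\ge\beta^n/2$, which contradicts (5) and proves the claim.

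**Conclusion.** Let $F$ be the event that $\sum_tw_ts_t>\mathrm{top}(w)$. If $\Pr[F\mid\mathbf x]\ge\beta$, the claim gives $\sum_tw_t\,\mathbb E[s_t\mid F,\mathbf x]\le\mathrm{top}(w)$. This contradicts the definition of $F$. ∎

### C.3 The Learning Problem and Its Oracles

Let $I=\lceil T^2/\varepsilon\rceil$ and $M=\lceil Q/\varepsilon\rceil+1$. The extra feature is an identifier $u\in[I]$. Outcomes are labels in $[M]$, and an action is either a label or abstention. The loss is $0$ for the correct label, $1$ for a wrong label, and $1/2$ for abstaining. We work with the *gain* $1-2\ell$, which is $1$, $-1$ or $0$ respectively.

A *memorizer* is a policy that depends only on $u$ and abstains on all but at most $r$ identifiers. Let $H_0$ be the set of memorizers, so that $|H_0|\le(IM+1)^r$. Draw a uniformly random function $h:[I]\to[M]$, and let $H=H_0\cup\{h\}$.

**The data.** Draw $g$, $x_t$ and $s_t$ as in Appendix C.2, and draw independent uniform identifiers $u_t$. If $s_t=1$, set $y_t=h(u_t)$. Otherwise draw $y_t$ uniformly from the other labels. Given $g$ and $h$, the examples are i.i.d., and the gain of $h$ in round $t$ is $s_t$.

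**The oracles.** Call a weighted dataset *revealing* if $h$ has strictly larger gain on it than every memorizer.

- The ERM oracle returns $h$ on revealing datasets. Otherwise it returns the first optimal memorizer in a fixed order.
- The online learner runs Hedge on $H_0$ until the examples fed to it first form a revealing dataset. From then on it runs a fresh Hedge on $H$.

At the switch, the cumulative loss of $h$ is below that of the best memorizer by at most one. The learner's regret after $j$ examples is therefore at most $1+O(\sqrt{j\ln|H|})$. Since $T\le Q$, we have $\ln|H|=O(\varepsilon^{-2}\ln^3(Q/\varepsilon))$. So this is a $\lambda$-learner when $C$ is large enough.

### C.4 The Reduction Does Not Find $h$

Compare the real execution with an *ideal* execution, which uses the same data and random coins but has oracles for $H_0$ alone. The two agree until a revealing dataset appears, either as an ERM query or as the history of a copy. The ideal execution produces at most $Q$ datasets. Together they contain at most $Q$ distinct identifier–label pairs.

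Except with probability $\varepsilon$, the identifiers $u_1,\dots,u_T$ are distinct. Given distinct identifiers, the labels $y_t$ are independent and uniform, and they are independent of $(\mathbf x,g,s)$. Condition on all the examples and all the coins. This fixes the ideal execution, while $(g,s)$ keeps its conditional law given $\mathbf x$.

Call an identifier–label pair *invented* if it is none of the pairs $(u_t,y_t)$ for $t\le T$. Even given $(g,s)$, an invented pair agrees with $h$ with probability at most $1/(M-1)$. So except with probability $\varepsilon$, no invented pair in the execution agrees with $h$. Assume that none does.

Fix one of the datasets. Let $a_t$ be its total weight on the pair $(u_t,y_t)$, and let $b_t$ be its total weight on other pairs with identifier $u_t$. Put $w_t=\max(a_t-b_t,0)$. The gain of $h$ on the dataset is at most
$$\sum_t(s_ta_t-b_t)\le\sum_tw_ts_t,$$
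as one checks separately for $s_t=1$ and $s_t=-1$. Some memorizer has gain $\mathrm{top}(w)$. The vector $w$ is fixed by our conditioning. So when $\mathbf x$ satisfies Lemma 3, the probability that any dataset has $\sum_tw_ts_t>\mathrm{top}(w)$ is at most $Q\beta=\varepsilon$.

We have excluded four events, each of probability at most $\varepsilon$. Thus, with probability at least $1-4\varepsilon$, the identifiers are distinct and the two executions agree.

In the ideal execution with distinct identifiers, $y_t$ is uniform and independent of $(p_t,g,x_t)$. The expected gain of $p_t$ is therefore at most zero, even given $g(x_t)$. Total gains lie in $[-T,T]$, so in the real execution
$$\mathbb E\sum_tg(x_t)\,\mathrm{gain}(p_t,y_t)\le8\varepsilon T\qquad\text{and}\qquad\mathbb E\sum_t\mathrm{gain}(p_t,y_t)\le8\varepsilon T.\tag{6}$$

By (4), the expected gain of $h$ on the hidden group is at least $13\varepsilon T$. The expected regret on that group is therefore at least $(13-8)\varepsilon T/2>\varepsilon T$. Some fixed $g$ and $h$ must violate the guarantee, which is the desired contradiction. ∎

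## D Proof of Theorem 6

There are $2k$ literals of the form "$x_i=0$" or "$x_i=1$". Represent an individual by the set $V$ of literals they violate, and a group by the set $S$ of literals it requires. The individual belongs to the group exactly when $V\cap S=\emptyset$.

Both upper bounds use the following procedure. Fix an integer $1\le s\le2k$, and put $\kappa=2k/s$.

**Pruning for $S$.** Start with the set $U$ of all literals, and scan a list $V_1,\dots,V_P$. Whenever $V_i\cap S=\emptyset$ and $|V_i\cap U|\ge s$, replace $U$ by $U\setminus V_i$.

We always have $S\subseteq U$, and there are at most $\kappa$ updates. For a fixed list with $P\ge\kappa$, the number of possible results $U$ is therefore at most $\sum_{i\le\kappa}\binom Pi\le(eP/\kappa)^\kappa$.

### D.1 Upper Bound on the Rectangle Weight

Fix $D$ and $\mu$, and let $P=\lceil2\kappa/\varepsilon\rceil$. Draw the list independently from $D$, and let $U(S)$ be the result of pruning. Since $U$ only shrinks, a fresh $V\sim D$ satisfies
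$$\Pr\big[V\cap S=\emptyset,\ |V\cap U(S)|\ge s\big]\le\frac1P\sum_{i=1}^P\Pr[\text{step }i\text{ is an update}]\le\frac\kappa P\le\frac\varepsilon2 .$$
Exchange the two roles and use a list drawn from $\mu$. This gives sets $U'(V)\supseteq V$ with the corresponding bound for $|S\cap U'(V)|$. Fix both lists so that the two probabilities, under $D\times\mu$, sum to at most $\varepsilon$.

The pruned sets $V\cap U(S)$ and $S\cap U'(V)$ have intersection $V\cap S$. We test whether they are disjoint using a random separating set, following Håstad and Wigderson (2007). For all possible results $U,U'$, all integers $0\le a,b<s$, and every set $Z$ of literals, give weight $2^{a+b-2k}$ to the rectangle with rows and columns
$$\{V:\ U'(V)=U',\ |V\cap U|=a,\ V\cap U\subseteq Z\},$$
$$\{S:\ U(S)=U,\ |S\cap U'|=b,\ S\cap U'\cap Z=\emptyset\}.$$

A uniformly random $Z$ separates two disjoint sets of sizes $a$ and $b$ in this way with probability $2^{-a-b}$. It never separates intersecting sets. So the combination equals one on disjoint pairs whose pruned sets both have size below $s$, and it equals zero elsewhere. Its error is at most $\varepsilon$, and its weight is at most $(3e/\varepsilon)^{2\kappa}4^s$.

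Taking $s=\lceil\sqrt{k\ln(1/\varepsilon)}\rceil$ proves the upper bound in part 1. Since $\mathrm{Ldim}(G_k)\le k\log_23$, Theorem 3 gives the upper bound in part 2.

### D.2 Lower Bound on the Rectangle Weight

Let $\gamma$ be the allowed error and put $\theta=\frac12\ln\frac1{2\gamma}$. Assume $6\le\theta\le k/2$, and let $p=\sqrt{\theta/k}$.

Use only groups of the form "$x_i=0$ for all $i\in S$", and write $V=\{i:x_i=1\}$. Let $\pi$ be the distribution that puts each $i\in[k]$ in $V$ and in $S$ independently, with probability $p$ each. Then
$$\pi[V\cap S=\emptyset]=(1-p^2)^k\ge e^{-2\theta}=2\gamma .$$

Consider a rectangle of mass $\delta>0$ in which at least half the mass is on disjoint pairs. Let $\pi'$ be $\pi$ conditioned on the rectangle, and let $\nu$ be $\pi'$ conditioned on disjointness. Then
$$\mathrm{KL}(\nu\|\pi')\le\ln2,\qquad\mathrm{KL}(\nu\|\pi)\le\ln(2/\delta).$$
Expand both divergences by the chain rule, revealing coordinate $i$ of both sets at step $i$. Let $a_i$ and $b_i$ be the probabilities under $\nu$ that $i\in V$ and that $i\in S$, given the earlier coordinates.

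- Under $\pi'$, the two bits at step $i$ are conditionally independent. So the $i$th term of $\mathrm{KL}(\nu\|\pi')$ is at least their mutual information under $\nu$. They are never both one under $\nu$, so this is at least $-\ln(1-a_ib_i)\ge a_ib_i$.
- If $\min(a_i,b_i)\le p/2$, the $i$th term of $\mathrm{KL}(\nu\|\pi)$ is at least $\mathrm{KL}(\mathrm{Ber}(p/2)\|\mathrm{Ber}(p))\ge p/8$.

At every step, then, either the first term is at least $p^2/4$ or the second is at least $p/8$. Summing and taking expectations gives
$$k\le\frac{4\ln2}{p^2}+\frac8p\ln\frac2\delta .$$
The first summand is at most $k/2$ because $\theta\ge6$. Hence $\delta\le2e^{-\sqrt{k\theta}/16}$.

Let $R(x,g)=2g(x)-1$. The preceding bound shows that $\mathbb E[R\,\mathbf 1_{A\times B}]\le2e^{-\sqrt{k\theta}/16}$ for every rectangle. A combination $W$ with error at most $\gamma$ has $\mathbb E[RW]\ge2\gamma-\gamma$. Therefore
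$$\rho_\gamma(G_k)\ge\tfrac\gamma2\,e^{\sqrt{k\theta}/16}.$$

When $c$ is small, $\ln(1/\varepsilon)\le\sqrt c\,\sqrt{k\ln(1/\varepsilon)}$, so fixed powers of $\varepsilon$ can be absorbed into the exponent. Taking $\gamma=\varepsilon$ completes part 1.

For part 2, we may assume $Q\le3^k$, so that $\ln(Q/\varepsilon)=O(k)$ and Theorem 4 applies. It gives $Q^2\ge\varepsilon^2\rho_{50\varepsilon}(G_k)/4$, and we take $\gamma=50\varepsilon$.

**The lower bound in Corollary 1.** Run the construction of Appendix C with the product distribution $\pi$ and $k=K$. Consider the priority list that places the groups indexed by $S$ first, abstains on them, and uses $h$ everywhere else. Its total gain is $\sum_tg(x_t)s_t$, whose expectation is at least $13\varepsilon T$. The second inequality in (6) gives the same contradiction.

### D.3 The Explicit Algorithm

Use $P=\lceil\kappa/\varepsilon\rceil$ blocks of $L$ rounds each.

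> **Algorithm 2.** For each block:
>
> 1. **Decomposition step.** List every set $U$ obtained from the set of all literals by removing the union of at most $\kappa$ stored sets. For each such $U$ and each $J\subseteq U$ with $|J|<s$, define the subsequence $\{t:V_t\cap U=J\}$.
> 2. **Prediction step.** Follow a fresh instance of the algorithm of Fact 1 on these subsequences.
> 3. **Update step.** Store the set $V_t$ of one uniformly random round of the block.

Each block uses at most $m=\lceil(2e/\varepsilon)^\kappa\rceil(2k)^s$ subsequences.

Fix a group $S$, and run the pruning procedure for $S$ on the stored sets. Let $U_b$ be its state at the start of block $b$. This is one of the listed sets. Call a round of block $b$ *missed* if $V_t\cap S=\emptyset$ and $|V_t\cap U_b|\ge s$.

Given the earlier draws, the probability of a pruning update after block $b$ equals the fraction of its rounds that were missed. There are at most $\kappa$ updates. So the expected total number of missed rounds is at most $\kappa L\le\varepsilon T$.

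Since $S\subseteq U_b$, the group's other rounds in block $b$ are exactly the disjoint union of the subsequences indexed by $(U_b,J)$ with $J\cap S=\emptyset$. There are at most $(2k)^s$ of these. By Fact 1,
$$\mathrm{Reg}(g)\le\varepsilon T+P\,(2k)^s\,\alpha(m,L).$$
This is at most $2\varepsilon T$ for some $L=O\big((2k)^{2s}(\lambda+\ln 2m)/\varepsilon^2\big)$.

The total running time is
$$PL\cdot\mathrm{poly}(m,k)=\lambda\exp\Big(O\Big(s\ln k+\frac ks\ln\frac1\varepsilon\Big)\Big).$$
Choosing $s=\lceil\sqrt{k\ln(1/\varepsilon)/\ln k}\,\rceil$ and replacing $\varepsilon$ by $\varepsilon/2$ proves part 3. ∎
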